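# B-Nekrasov matrices and a direct proof of an error bound for linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** García-Esnaola and Peña proved an error bound for linear complementarity problems with a B-Nekrasov matrix of order $n\ge2$, assuming that every row of the associated Z-matrix, except the last, has a nonzero entry to the right of the diagonal. A short, self-contained proof of their theorem is given, with the same hypotheses and the same constant. It estimates one component of a matrix-vector product and needs no factorization, inversion formula or theory of M-matrices. The argument also yields a bound that is never larger, and an example shows that the factor $n-1$ in the original bound cannot be reduced.

**Keywords** Linear complementarity problems · Error bounds · B-Nekrasov matrices · Z-matrices · P-matrices

**Mathematics Subject Classification** 90C33 · 15A60 · 65F35

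## 1 Introduction

Given a real $n\times n$ matrix $A$ and $q\in\mathbb R^n$, the linear complementarity problem asks for $z\in\mathbb R^n$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0.$$

When $A$ is a P-matrix, there is exactly one solution $z^*$ (see [3]). In this case Chen and Xiang (Theorem 2.3 of [2]) showed that every $z\in\mathbb R^n$ satisfies

$$\|z-z^*\|_\infty\le\max_{d\in[0,1]^n}\|(I-D+DA)^{-1}\|_\infty\,\|\min(z,Az+q)\|_\infty, \tag{1}$$

where $D=\operatorname{diag}(d_1,\dots,d_n)$ and the minimum is taken componentwise. García-Esnaola and Peña estimated the maximum in (1) for B-matrices ([4]) and, under a condition on the entries to the right of the diagonal, for Nekrasov matrices with positive diagonal ([5]) and for B-Nekrasov matrices ([6]). This paper gives a simpler proof of the last estimate, Theorem 2 of [6].

The original proof splits $A$ into a Z-matrix $B^+$ and a nonnegative matrix $C$ with constant rows. With $B_D^+:=I-D+DB^+$, it uses

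$$(I-D+DA)^{-1}=\bigl(I+(B_D^+)^{-1}DC\bigr)^{-1}(B_D^+)^{-1}. \tag{2}$$

The first factor is handled by the inverse nonnegativity of M-matrices and the explicit inverse of a rank one perturbation of $I$. The second is handled by a scaling theorem from [5], a diagonal similarity and Varah's bound [10]. The later bounds for B-Nekrasov matrices in [8] and for B-matrices in [9] keep (2) and change the estimate of the second factor. We are not aware of an earlier proof of the theorem that avoids (2).

Here we bound $\|(I-D+DA)x\|_\infty$ from below, after choosing the sign of $x$ so that $\sum_jx_j\ge0$. This choice serves two purposes. It gives $Cx\ge0$, so that $C$ can be discarded. It also bounds each $-x_i$ by the sum of the other $n-1$ components, which accounts for the factor $n-1$.

Inspecting the row of an extremal component is the classical device of diagonal dominance (see [10], and [11] for a weighted version). Our one-sided form of it is close in spirit to the work of Hoffman [7] and of Carnicer, Goodman and Peña [1], who deduce nonsingularity and positivity of determinants from linear inequalities on the rows.

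Section 2 contains the definitions and checks that the quantities in the bound are positive. Section 3 proves the theorem, shows that $n-1$ is optimal and gives a refinement.

## 2 B-Nekrasov matrices and their weights

A real square matrix is a *Z-matrix* if it has no positive entry off the diagonal, and a *P-matrix* if each of its principal minors is positive. Inequalities between vectors are componentwise, and $e:=(1,\dots,1)^T$.

Let $A=(a_{ij})_{1\le i,j\le n}$ be real, with $n\ge2$. Following [6], put

$$r_i^+:=\max\{0,\,a_{ij}\mid j\ne i\},\qquad b_{ij}:=a_{ij}-r_i^+,\qquad B^+:=(b_{ij})_{1\le i,j\le n}.$$

Then $r_i^+\ge0$, the matrix $B^+$ is a Z-matrix, and for $x\in\mathbb R^n$

$$(Ax)_i=\sum_jb_{ij}x_j+r_i^+\sum_jx_j. \tag{3}$$

**Definition 1** ([6]) The matrix $A$ is a *B-Nekrasov matrix* if all $b_{ii}$ are positive and the recursively defined numbers

$$h_i:=\sum_{j<i}|b_{ij}|\frac{h_j}{b_{jj}}+\sum_{j>i}|b_{ij}|,\qquad i=1,\dots,n, \tag{4}$$

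satisfy $h_i<b_{ii}$ for all $i$. In other words, $B^+$ is a Nekrasov matrix with positive diagonal.

The additional hypothesis in Theorem 2 of [6] is the following:

$$\text{for each } i<n \text{ there is } m>i \text{ with } a_{im}<r_i^+,\text{ that is, with } b_{im}\ne0. \tag{5}$$

For a B-Nekrasov matrix and any $\varepsilon\in(0,1-h_n/b_{nn})$, define

$$w_i:=\frac{h_i}{b_{ii}}\quad(i<n),\qquad w_n:=\frac{h_n}{b_{nn}}+\varepsilon, \tag{6}$$

$$\beta_i:=\sum_jb_{ij}w_j=b_{ii}w_i-\sum_{j\ne i}|b_{ij}|w_j,\qquad \delta:=\min_i\frac{\beta_i}{w_i}. \tag{7}$$

These weights, and the expressions for $\beta_i$ below, come from [5]. We include the verification so that nothing has to be quoted.

**Lemma 1** *If $A$ is a B-Nekrasov matrix satisfying (5), then $0<w_i<1$ and $\beta_i>0$ for all $i$. In particular, $\delta>0$.*

*Proof* Definition 1 and the range of $\varepsilon$ give $w_i<1$. All $h_i$ are nonnegative, and $h_i>0$ for $i<n$ by (5), so all $w_i$ are positive. By (6), formula (4) reads $h_i=\sum_{j<i}|b_{ij}|w_j+\sum_{j>i}|b_{ij}|$. Substituting this in (7) and using (5) again, we get

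$$\beta_i=\sum_{j>i}|b_{ij}|(1-w_j)>0\quad(i<n),\qquad \beta_n=\varepsilon b_{nn}>0.\qquad\square$$

Thus $\bar B=(\bar b_{ij}):=B^+\operatorname{diag}(w_1,\dots,w_n)$ is a strictly diagonally dominant Z-matrix and $\beta_i=\bar b_{ii}-\sum_{j\ne i}|\bar b_{ij}|$. So $\beta_i$ and $\delta$ are the same numbers as in [6].

## 3 Error bounds

We can now prove Theorem 2 of [6].

**Theorem 1** *Let $A$ be a B-Nekrasov matrix of order $n\ge2$ satisfying (5), and let $w_i$ and $\delta$ be given by (6) and (7). Then $I-D+DA$ is nonsingular for every $d\in[0,1]^n$, and*

$$\max_{d\in[0,1]^n}\|(I-D+DA)^{-1}\|_\infty\le\frac{(n-1)\max_iw_i}{\min\{\delta,1\}\,\min_iw_i}. \tag{8}$$

*Proof* Fix $d$, put $M:=I-D+DA$, and let $x\in\mathbb R^n$ be nonzero. We compare $\|x\|_\infty$ with $\|Mx\|_\infty$. Neither changes when $x$ is replaced by $-x$, so we may assume $\sum_jx_j\ge0$. Choose $k$ maximizing $x_k/w_k$, and call this ratio $t$. Then $t>0$, and $x_j\le tw_j$ for all $j$, with equality for $j=k$.

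For every $i$ we have $x_i\le tw_i$ and $-x_i\le\sum_{j\ne i}x_j\le t\sum_{j\ne i}w_j$. Hence

$$\|x\|_\infty\le t\,(n-1)\max_iw_i. \tag{9}$$

By (3), and because $b_{kj}\le0$ for $j\ne k$,

$$(Ax)_k\ge\sum_jb_{kj}x_j\ge t\sum_jb_{kj}w_j=t\beta_k.$$

Since $\beta_k\ge\delta w_k$, it follows that

$$\|Mx\|_\infty\ge(Mx)_k\ge t\bigl((1-d_k)w_k+d_k\beta_k\bigr)\ge t\,\min\{\delta,1\}\min_iw_i>0. \tag{10}$$

So $M$ is nonsingular. As $\|M^{-1}\|_\infty=\max_{x\ne0}\|x\|_\infty/\|Mx\|_\infty$, dividing (9) by (10) gives (8). $\square$

The following example shows that, for every $n\ge2$, no smaller number can replace the factor $n-1$ in (8).

*Example 1* Let $B$ be the $n\times n$ upper bidiagonal matrix with diagonal entries $2$ and superdiagonal entries $-1$. For $s\ge0$, form $A_s$ by adding $s$ to every entry in the last row of $B$. Then $B^+=B$, $h_i=1$ for $i<n$, and $h_n=0$. Hence $A_s$ is a B-Nekrasov matrix satisfying (5). With $\varepsilon=\frac12$, all the weights equal $\frac12$ and $\delta=1$, so the right side of (8) is $n-1$.

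For $d=(0,\dots,0,1)$, the last row of $(I-D+DA_s)^{-1}$ is $(-s,\dots,-s,1)/(s+2)$. The left side of (8) is therefore at least

$$\frac{(n-1)s+1}{s+2},$$

which tends to $n-1$ as $s\to\infty$.

The proof of Theorem 1 used the Nekrasov condition only through $w>0$ and $B^+w>0$. Keeping its intermediate estimates gives an alternative bound. For Nekrasov matrices, the same denominator appears in Theorem 3 of [5].

**Proposition 1** *Let $n\ge2$ and $A=B+ce^T$, where $B$ is a Z-matrix and $c\ge0$. Suppose that $w>0$ and $\beta:=Bw>0$. Then $A$ is a P-matrix and*

$$\max_{d\in[0,1]^n}\|(I-D+DA)^{-1}\|_\infty\le\frac{\sum_iw_i-\min_iw_i}{\min_i\min\{w_i,\beta_i\}}. \tag{11}$$

*In the setting of Theorem 1, with $B=B^+$, the bound (11) does not exceed the bound (8).*

*Proof* Let $\sigma$ and $\mu$ be the numerator and the denominator in (11). Take $M$, $x$, $k$ and $t$ as in the proof of Theorem 1, with $c_i$ in place of $r_i^+$. Since $\sigma$ is the sum of the $n-1$ largest weights, it bounds both $w_i$ and $\sum_{j\ne i}w_j$. The inequalities preceding (9) thus give $\|x\|_\infty\le t\sigma$. The first two inequalities in (10) give $\|Mx\|_\infty\ge t\mu>0$. Hence $M$ is nonsingular and (11) holds.

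The continuous function $d\mapsto\det(I-D+DA)$ has no zero on $[0,1]^n$ and equals $1$ at $d=0$, so it is positive. Its values at the other vertices of the cube are the principal minors of $A$. Therefore $A$ is a P-matrix.

The last assertion follows from $\sigma\le(n-1)\max_iw_i$ and $\mu\ge\min\{\delta,1\}\min_iw_i$. $\square$

In particular, the matrices of Theorem 1 are P-matrices, as was shown differently in [6], and both (8) and (11) may be inserted in (1). The second bound can be strictly smaller.

*Example 2* Example 1 of [6] considers

$$A=\begin{pmatrix}60&20&20&30\\10&50&-20&10\\-60&0&60&-10\\30&30&20&40\end{pmatrix},\qquad B^+=\begin{pmatrix}30&-10&-10&0\\0&40&-30&0\\-60&0&60&-10\\0&0&-10&10\end{pmatrix}.$$

For $\varepsilon=\frac1{12}$ we have $w=(\frac23,\frac34,\frac56,\frac{11}{12})^T$, $\beta=(\frac{25}6,5,\frac56,\frac56)^T$ and $\delta=\frac{10}{11}$. The bound (8) equals $4.5375$, while (11) equals $3.75$.

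*Remark 1* If $A$ is a B-matrix, then $B^+$ is strictly diagonally dominant with positive diagonal (Proposition 2.1 of [4]), so $B^+e>0$. Taking $w=e$ in (11) gives the bound $(n-1)/\min\{1,\min_i(B^+e)_i\}$, which is Theorem 2.2 of [4].
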